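\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Sine}{\mathsf{Sine}}
\newcommand{\ii}{\mathrm i}
\newcommand{\kk}{\mathsf k}
\newcommand{\cc}{\mathsf c}
\newcommand{\gr}{\mathfrak g}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arsinh}{arsinh}
\allowdisplaybreaks[2]
\title[Fusion of growing clusters]{Fusion asymptotics for $\Sine_\beta$
correlation functions of growing clusters}
\author{Claude}
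\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We prove fusion asymptotics for the $m$-point correlation function of
$\Sine_\beta$, for each fixed $\beta>0$, that are uniform in $m$ and allow the
cluster to have diameter of order $m$. The cluster must satisfy an explicit
electrostatic isolation condition. This holds whenever its diameter is at most
$(2-\eta)m$ and, for large $m$, whenever all its spacings are at most
$2\pi-\eta$, where $2\pi$ is the mean spacing. For $2\le s<m\beta+1$, we expand
the logarithm of the normalized correlation through all degrees below $s$, with
remainder at most $Cm^{1-s}\sum_i|x_i-\bar x|^s$ and $C$ independent of $m$.
This contains Fang's fourth-order expansion, which holds for fixed $m$ and
vanishing diameter. We also give a closed formula for the correlation function
of an isolated cluster, with relative error $O(1/m)$. The formula is wrong by an
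exponentially large factor for regular clusters that violate the isolation
condition by a macroscopic amount.
\end{abstract}
\maketitle

\section{Introduction and main results}

A tight cluster of $m$ particles in a log-gas expels the other particles from an
interval of length proportional to $m$. The natural length scale of a fusion
expansion should therefore be $m$, rather than the mean spacing. An expansion at
fixed $m$ cannot detect this scale. Our aim is to obtain fusion asymptotics that
reach it.

Fix $\beta>0$, put $h=\beta/2$ and $\gamma=1-2/\beta$, and give $\Sine_\beta$
intensity $1/(2\pi)$. For $m\ge2$, Assiotis and Najnudel \cite[Theorem 1.8]{AN}
proved that
\begin{equation}\label{eq:AN}
 \rho_\beta^{(m)}(x)=C_\beta^{(m)}\prod_{i<j}|x_i-x_j|^\beta\,R_m(x),\qquad
 R_m(x)=\E\prod_{j=2}^m|\xi^{\beta,m\beta/2}(x_j-x_1)|^\beta,
\end{equation}
and that $R_m$ is continuous and positive on $\R^m$. Here $\xi^{\beta,m\beta/2}$
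is the Hua--Pickrell stochastic zeta function, and the constant is
\begin{equation}\label{eq:Cm}
 C_\beta^{(m)}=\frac{h^{hm(m-1)}\Gamma(1+h)^m}{(2\pi)^m}
 \frac{\prod_{j=0}^{m-1}\Gamma(1+jh)}{\prod_{j=m}^{2m-1}\Gamma(1+jh)}.
\end{equation}
Write $\bar x$ for the mean of the $x_i$, $[x]=[x_-,x_+]$ for their convex hull,
and $p_s=p_s(x)=\sum_i|x_i-\bar x|^s$. Fang found the first correction to
$R_m(0)=1$ for $m\beta>1$ in \cite{F2} and for $m\beta\le1$ in \cite{Fc}. The
main theorem of \cite{F4}, after taking logarithms, says that for fixed $m$ with
$m\beta>3$,
\begin{equation}\label{eq:Fang}
 \log R_m(\varepsilon x)=\varepsilon^2\Lambda_2(x)+\varepsilon^4\Lambda_4(x)
 +o(\varepsilon^4),
\end{equation}
where
\begin{equation}\label{eq:L24}
 \Lambda_2=-\frac{\beta^2m\,p_2}{8(m\beta-1)(2m+1)},\qquad
 \Lambda_4=\frac{\beta^4m}{64D_m}
 \left\{\frac{(2m^2\beta+3)\,p_2^2}{(m\beta-1)(2m+1)}-mp_4\right\}
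\end{equation}
and $D_m=(m\beta-1)(m\beta-3)(2m+1)(2m+3)((2m+1)\beta-2)$. These expansions do
not control the dependence on $m$. The Fisher--Hartwig and merging asymptotics
of \cite{CMNN} likewise concern a fixed number of points. Holcomb and Valk\'o
\cite{HV} let $m$ grow, but they estimate the probability of $m$ points in a
bounded interval, with an error of order at least $m^2$ in the exponent.

To describe our clusters, let $I=(a,b)$ have centre $\cc$ and radius $r$. For
$y,u\in I$ set
\[
 \sigma(y)=\sqrt{(b-y)(y-a)},\qquad
 H(y,u)=\log\frac{\bigl(\sqrt{(b-y)(u-a)}+\sqrt{(b-u)(y-a)}\bigr)^2}{b-a}.
\]
Then $\gr(y,u)=H(y,u)-\log|y-u|$ is the Green function of
$\Omega_I=\C\setminus(\R\setminus I)$. Write $\sigma_i=\sigma(x_i)$. There is
exactly one interval $I\supset[x]$ such that
\begin{equation}\label{eq:gap}
 \sum_i\frac1{\sigma_i}=\frac12,\qquad \sum_i\frac{x_i-\cc}{\sigma_i}=0
\end{equation}
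(see Section~\ref{sec:gap}). We call it the \emph{gap} of $x$; for $x=0$ it is
$(-2m,2m)$. Unless we say otherwise, $a,b,r,\sigma,H,\gr$ refer to the gap. Put
\begin{equation}\label{eq:U}
 U(y)=\sum_i\gr(y,x_i)-\tfrac12\sigma(y).
\end{equation}
To leading order, $\beta U(y)$ will be the cost of one more particle at $y$. We
call $x$ \emph{$\delta$-isolated} if $U\ge\delta m$ on $[x]$. We call it
\emph{$\delta$-regular} if $a$ and $b$ are at distance at least $\delta m$ from
$[x]$.

\begin{proposition}[Isolated clusters]\label{prop:iso}
For each $\eta\in(0,1)$ there are $\delta>0$ and $m_0$ such that $x\in\R^m$ is
$\delta$-isolated in each of the following cases:
\begin{enumerate}
\item[(a)] $\diam x\le(2-\eta)m$;
\item[(b)] $m\ge m_0$ and neighbouring points of $x$ are at most $2\pi-\eta$ apart.
\end{enumerate}
\end{proposition}

\begin{theorem}[Fusion expansion uniform in $m$]\label{thm:uniform}
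Let $\beta,\delta>0$ and $s\ge2$. For each $m\ge2$ there are homogeneous
polynomials $\Lambda_{2k}$ on $\R^m$ of degree $2k$, for $2\le2k<m\beta+1$,
independent of $\delta$ and $s$, with the following property. If $m\beta>s-1$
and $x\in\R^m$ is $\delta$-isolated, then
\begin{equation}\label{eq:uniform}
 \Bigl|\log R_m(x)-\sum_{2\le2k<s}\Lambda_{2k}(x)\Bigr|
 \le C_{\beta,\delta,s}\,m^{1-s}p_s(x).
\end{equation}
Moreover $|\Lambda_{2k}|\le C_{\beta,k}\,m^{1-2k}p_{2k}$ on $\R^m$. The
constants do not depend on $m$.
\end{theorem}

\begin{corollary}[Fourth order]\label{cor:four}
Let $4<s\le6$, $m\beta>s-1$ and $\diam x\le(2-\eta)m$. With $\Lambda_2,\Lambda_4$
as in \eqref{eq:L24},
\[
 |\log R_m(x)-\Lambda_2(x)-\Lambda_4(x)|\le C_{\beta,\eta,s}\,m^{1-s}p_s(x).
\]
\end{corollary}
\begin{proof}
Apply Proposition~\ref{prop:iso}(a) and Theorem~\ref{thm:uniform}. Taylor
coefficients are unique, so \eqref{eq:Fang} identifies the two polynomials.
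\end{proof}

An admissible $s$ exists exactly when $m\beta>3$, so the corollary covers the
whole range of \eqref{eq:Fang} and replaces $o(\varepsilon^4)$ by a power. For
large $m$ it shows that $R_m\sim e^{\Lambda_2+\Lambda_4}$ as long as
$\diam x=o(m^{2/3})$. In general, truncation after degree $2k$ has relative error
$o(1)$ when $\diam x=o(m^{k/(k+1)})$. By \eqref{eq:L24}, the factor $m^{1-s}$
cannot be improved for $s=2$ or $s=4$.

At diameter of order $m$ no truncation is guaranteed to be accurate, and a closed
formula takes over. Put
\[
 M(z)=\sum_i\frac1{\sigma_i(z-x_i)},\qquad \Pi=|M(a)M(b)|,\qquad
 \psi(y)=\tfrac12\sigma(y)-\sum_iH(y,x_i).
\]
The zeros and poles of $M$ are simple and interlace in $[x]$. Let $\nu$ be the
signed measure with mass $+1$ at each zero and $-1$ at each pole. Define
\begin{align*}
 F_0&=-\frac12\sum_{i,j}H(x_i,x_j)+\frac12\sum_i\sigma_i-\frac{r^2}{16},\qquad
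 F_1=\frac{\psi(a)+\psi(b)}2+\int\psi\,d\nu,\\
 F_2&=-\frac1{24}\log(r^4\Pi)-\frac{\beta\gamma^2}{48}
 \Bigl\{6\iint H\,d\nu\,d\nu+5\log\Pi+2\log r\Bigr\},
\end{align*}
and $F=\beta F_0+(h-1)F_1+F_2$.

\begin{theorem}[Macroscopic fusion]\label{thm:macro}
Let $\beta,\delta>0$.
\begin{enumerate}
\item[(a)] Uniformly in $m\ge2$ and in $\delta$-isolated $x\in\R^m$,
\[
 \rho_\beta^{(m)}(x)=C_\beta^{(m)}\prod_{i<j}|x_i-x_j|^\beta\,
 \exp\bigl\{F(x)-F(0)+O_{\beta,\delta}(1/m)\bigr\}.
\]
\item[(b)] Suppose that $x$ is $\delta$-regular and that $U\le-\delta m$ on a
subinterval of $[x]$ of length one. Then $\log R_m(x)\ge F(x)-F(0)+cm$ for
$m\ge m_0$, where $c>0$ and $m_0$ depend only on $\beta,\delta$.
\end{enumerate}
\end{theorem}

No separation between the points is required. By Proposition~\ref{prop:iso}(b),
part (a) covers, for example, $m$ equally spaced points with any fixed spacing
below the mean.

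For bounded $m$, Theorem~\ref{thm:uniform} follows from a short moment argument,
given in Section~\ref{sec:inputs}. The substance is the uniformity. For large $m$
we use Ward identities, with a bootstrap for cumulants modelled on Borot and
Guionnet \cite{BG}. Their theorem does not apply here, because the number of
environmental particles tends to infinity before $m$ does. We obtain estimates
independent of that number from convexity and the Brascamp--Lieb inequality
\cite{BL}; see \cite{BEY,Bou} for earlier uses of convexity in log-gases. The
electrostatic picture is Dyson's (see \cite[Chapter 14]{For}). The first term of
$F_2$ has the form of the genus-one free energy of \cite{ACKM}, and the second is
an analogue of the Polyakov term of \cite{Ch}. We derive both directly.

\section{Stochastic-zeta inputs and moment bounds}\label{sec:inputs}

Let $N>m$ and $\epsilon=1/(2N)$. Put $|u|_N=|\sin\epsilon u|/\epsilon$ and
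$\kk(u)=\epsilon\cot\epsilon u$. For $x\in\R^m$, let $\PP_x$ be the law of $N-m$
points of $\R/2\pi N\mathbb Z$ with density
\[
 \frac1{Z(x)}\prod_{j<l}|y_j-y_l|_N^\beta\prod_{i,j}|y_j-x_i|_N^\beta .
\]
On this circle, the $m$-point correlation function of the circular $\beta$
ensemble with $N$ particles is
$C_{m,N}\prod_{i<j}|x_i-x_j|_N^\beta\,Z(x)/Z(0)$ for a constant $C_{m,N}$. Set
\[
 f_N(z)=\prod_j\frac{\sin\epsilon(y_j-z)}{\sin\epsilon y_j},\qquad
 G(z)=\frac{f_N'(z)}{f_N(z)}=\sum_j\kk(z-y_j),\qquad \alpha=m\beta .
\]

\begin{proposition}[Inputs]\label{prop:inputs}
Fix $m$ and $x$. As $N\to\infty$, $C_{m,N}\to C_\beta^{(m)}$ and
$Z(x)/Z(0)\to R_m(x)$. The number of points in a bounded interval is tight under
$\PP_x$.
\end{proposition}
\begin{proof}
The Morris integral \cite[Chapter 4]{For} gives
\[
 \frac{C_{m,N}}{C_\beta^{(m)}}=\frac{N!}{(N-m)!\,N^m}\,(Nh)^{-hm(m-1)}
 \prod_{j=1}^{m-1}\frac{\Gamma(1+(N+j)h)}{\Gamma(1+(N-j)h)}\longrightarrow1 .
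\]
Under $\PP_0$, $f_N$ converges in law, locally uniformly on $\C$, to
$\xi^{\beta,\alpha/2}$; see \cite{LV} and \cite[Propositions 2.7--2.8]{AN}. We may
rotate so that $x_1=0$. Then $Z(x)/Z(0)=\E_0\prod_{i\ge2}|f_N(x_i)|^\beta$.
Rotation invariance gives $\E_0|f_N(u)|^\alpha=1$ for real $u$, so the product is
bounded in $L^{m/(m-1)}$ by H\"older's inequality. This proves the second limit.
It also transfers tightness from $\PP_0$ to $\PP_x$.
\end{proof}

For a function $v$ on the circle, put
\[
 \cD v=\sum_jv'(y_j)+\beta\sum_{j<l}(v(y_j)-v(y_l))\kk(y_j-y_l)
 +\beta\sum_{i,j}v(y_j)\kk(y_j-x_i).
\]
The density is absolutely continuous for every $\beta>0$. Integration by parts
gives, for smooth $v$ and $X$, the Ward identity
\begin{equation}\label{eq:ward}
 \E\Bigl[X\,\cD v+\sum_jv(y_j)\partial_jX\Bigr]=0.
\end{equation}
From $\kk'=-\kk^2-\epsilon^2$ and
$\kk(u)\kk(u')=\kk(u+u')(\kk(u)+\kk(u'))+\epsilon^2$ one finds
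$\cD1=-\beta\sum_iG(x_i)$ and
\begin{equation}\label{eq:Dk}
 \frac1h\,\cD\kk(z-\cdot)=G(z)^2+\gamma G'(z)
 +2\sum_i\kk(z-x_i)(G(z)-G(x_i))+\frac14-m^2\epsilon^2 .
\end{equation}

Let $S_1=-G(0)=\sum_j\kk(y_j)$ and $S_2=-G'(0)=\sum_j|\kk'(y_j)|$.

\begin{lemma}\label{lem:moments}
Under $\PP_0$, if $2\le s<\alpha+1$ then
$\|S_1\|_s^2\le\|S_2\|_{s/2}\le h/(4(\alpha+1-s))$.
\end{lemma}
\begin{proof}
Put $p=s/2$, $A=\E S_1^2S_2^{p-1}$ and $B=\E S_2^p$. The density is at most a
constant times $\prod_j|y_j|_N^\alpha$. Hence the integrands below, which are
$O(\max_j|y_j|_N^{-s})$, are integrable, and the boundary terms at $y_j=0$
vanish. We have $\cD1=\alpha S_1$, $\partial_jS_2=-2\kk(y_j)|\kk'(y_j)|$ and
$\kk^2\le|\kk'|$.

Take $v=1$ and $X=S_1S_2^{p-1}$ in \eqref{eq:ward}. This gives
$\alpha A\le B+2(p-1)\sqrt{AB}$. Since $\alpha>2p-1$, it follows that $A\le B$.
Next take $v=\kk(-\cdot)$ and $X=S_2^{p-1}$. By \eqref{eq:Dk} at $z=0$,
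$\cD v\le hS_1^2-(\alpha+h-1)S_2+h/4$, and so
\[
 (\alpha+h-1)B\le hA+\tfrac h4B^{1-1/p}+2(p-1)B .
\]
Together with $A\le B$, this is the bound on $S_2$. Finally, $v=1$ and
$X=S_1|S_1|^{s-2}$ give $\alpha\E|S_1|^s=(s-1)\E|S_1|^{s-2}S_2$, and H\"older's
inequality applies.
\end{proof}

\begin{lemma}[A preliminary Taylor expansion]\label{lem:taylor}
Let $2\le s<\alpha+1$. There are homogeneous polynomials $\Lambda_j$ of degree
$j<s$, equal to zero for $j=0$ and for odd $j$, such that
$|\Lambda_j(x)|\le C(m\|x\|_\infty)^j$ and
\[
 \Bigl|\log R_m(x)-\sum_{j<s}\Lambda_j(x)\Bigr|\le C(m\|x\|_\infty)^s
 \qquad\text{if }m\|x\|_\infty\le c.
\]
The constants $c,C>0$ depend only on $\beta,s$.
\end{lemma}
\begin{proof}
Let $Y(u)=|G(u)|+|G'(u)|^{1/2}$ and $Y=Y(0)$. By Lemma~\ref{lem:moments},
$\|Y\|_s\le C$ uniformly in $N$ and in the admissible $m$. If $|z|Y\le1/4$, then
$|\sin\epsilon(y_j-z)|\ge\frac12|\sin\epsilon y_j|$ for every $j$. Therefore
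\begin{equation}\label{eq:Ybounds}
 |G'(z)|\le4S_2,\qquad |G(z)|\le Y,\qquad Y(z)\le3Y .
\end{equation}
Put $\vartheta=m\|x\|_\infty Y$. The function
$t\mapsto\exp(\beta\sum_i\log f_N(tx_i))$ is analytic and bounded by
$e^{\beta/4}$ for $|t|\le1/(4\vartheta)$. Its Taylor coefficients $a_j(x)$ are
homogeneous polynomials in $x$, with $|a_j|\le e^{\beta/4}(4\vartheta)^j$. On
$\{\vartheta\le1/8\}$ we thus have
$\prod_i|f_N(x_i)|^\beta=\sum_{j<s}a_j+O(\vartheta^s)$. On the complement,
$\sum_{j<s}|a_j|=O(\vartheta^s)$, and
\[
 \E_0\Bigl[\prod_i|f_N(x_i)|^\beta;\vartheta>\tfrac18\Bigr]
 \le\max_i\E_0\bigl[|f_N(x_i)|^\alpha;\vartheta>\tfrac18\bigr]
 \le\PP_0(\vartheta>\tfrac1{24})\le C\,\E_0\vartheta^s .
\]
For the middle inequality, note that tilting by $|f_N(x_i)|^\alpha$ rotates the
configuration by $x_i$, and that $\vartheta\le1/24$ implies $Y(-x_i)\le3Y$ by
\eqref{eq:Ybounds}. Hence
$Z(x)/Z(0)=\sum_{j<s}\E_0a_j+O((m\|x\|_\infty)^s)$. Let $N\to\infty$ along a
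subsequence on which the polynomials $\E_0a_j$ converge, and take logarithms. The
odd terms vanish by reflection symmetry.
\end{proof}

\section{The gap of a cluster}\label{sec:gap}

The functions $\sigma$ and $H$ extend analytically to $\Omega_I$ in each
variable. We write $e$ for either endpoint of $I$ and $e'$ for the other. For any
$I$, direct differentiation gives
\begin{equation}\label{eq:H}
 \partial_zH(z,u)=\frac{1-\sigma(u)/\sigma(z)}{z-u},\qquad
 \partial_eH(y,u)=\frac{\sigma(y)\sigma(u)}{(e-e')(e-y)(e-u)},
\end{equation}
and $H(e,u)=\log|e-u|$. We also use two standard properties of the Green
function:
\begin{equation}\label{eq:green}
 \int_I\gr(y,u)\,du=\pi\sigma(y),\qquad
 \int_{\max(a,b-\ell)}^b\gr(y,u)\,du\le\frac{C\ell^{3/2}}{\sqrt{b-y}} .
\end{equation}
The second follows by scaling from the comparison
$\gr(y,u)\le\log\bigl|\frac{\sqrt{b-y}+\sqrt{b-u}}{\sqrt{b-y}-\sqrt{b-u}}\bigr|$.

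Consider $\Phi(a,b)=\sum_i\sigma_i-(b-a)^2/16$ on the quadrant $a<x_-$, $b>x_+$.
It is strictly concave and tends to $-\infty$ at infinity. Its maximum is
interior, because $\partial_b\Phi\to+\infty$ as $b\downarrow x_+$, and similarly
for $a$. The critical point equations are \eqref{eq:gap}, so the gap exists and
is unique. If $\psi$ and $F_0$ are formed with an arbitrary $I\supset[x]$, then
\eqref{eq:H} gives
\begin{equation}\label{eq:stat}
 \partial_e\psi(y)=-\frac{2\sigma(y)\,\partial_e\Phi}{(e-e')(e-y)},\qquad
 \partial_eF_0=-\frac{2(\partial_e\Phi)^2}{e-e'} .
\end{equation}
In particular, both are stationary at the gap. There one also has
$\partial_a\partial_b\Phi=0$ and $\partial_e^2\Phi=-(e-e')M(e)/4$.

All of this holds equally for points carrying positive weights. If $\tau$ is the
weight of a point $y$, implicit differentiation gives
\begin{equation}\label{eq:edot}
 \frac{\partial e}{\partial x_i}=\frac1{\sigma_i(e-x_i)M(e)},\qquad
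 \frac{\partial e}{\partial\tau}=\frac{2\sigma(y)}{(e-y)(e-e')M(e)},
\end{equation}
where the first formula is for a point of unit weight. So increasing a weight
moves both endpoints outwards.

Set $w(z)=\sum_i(z-x_i)^{-1}$, $\omega=\sigma M$ and $g_0=\omega-w$. By
\eqref{eq:gap} and \eqref{eq:H},
\begin{equation}\label{eq:omega}
 \sigma\omega=\sum_i\frac{\sigma_i}{z-x_i}-\frac{z-\cc}2,\qquad g_0=\psi' .
\end{equation}
Thus $g_0$ is analytic in $\Omega_I$. The function $\omega^2$ is rational and
equals $-\frac14+O(z^{-2})$ at infinity. Comparing the poles of $\omega^2$ and
$w^2$ gives
\begin{equation}\label{eq:g0}
 g_0^2+2\sum_i\frac{g_0(z)-g_0(x_i)}{z-x_i}+\frac14=0,\qquad\sum_ig_0(x_i)=0 .
\end{equation}

By \eqref{eq:gap}, $\cc\in[x]$ and $2m\le r\le2m+\diam x$. If $x$ is
$\delta$-regular, then $\sigma_i^2\ge\delta mr$, so $r\le4m/\delta$. In that case
$|M(z)|\asymp1/m$ whenever $\dist(z,[x])\asymp m$, because $M$ is the Cauchy
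transform of a positive measure of mass $\frac12$ on $[x]$. The two derivatives
in \eqref{eq:edot} are then $O(1/m)$ and $O(1)$.

\begin{lemma}\label{lem:geom}
In the following, $\delta'>0$ depends only on $\delta$.
\begin{enumerate}
\item[(i)] Let $U_I$ be \eqref{eq:U} formed with any $I\supset[x]$. Then
$U\ge U_I$ on $[x]$.
\item[(ii)] A $\delta$-isolated cluster is $\delta'$-regular and has diameter at
most $4\pi m$.
\item[(iii)] Let $|t|\le1$. If $x$ is $\delta$-isolated, so is $tx$. If $x$ is
$\delta$-regular, then $tx$ is $\delta'$-regular.
\item[(iv)] If $x$ is $\delta$-isolated and $y\in[x]^k$, then
$(x,y)\in\R^{m+k}$ is $\delta'$-isolated.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We may assume $\diam x>0$. The gradient ascent flow of $\Phi$ stays in a
compact part of the quadrant and converges to the gap. Since
$U_I(y)=-\psi(y)-\sum_i\log|y-x_i|$, formula \eqref{eq:stat} shows that $U_I(y)$
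does not decrease along the flow.

(ii) Let $L=\diam x$. If $L\le m$, the cluster is $1$-regular, so assume $L>m$.
Concavity of $\sigma$ and $\cc\in[x]$ give $\int_{[x]}\sigma\ge Lr/2$.
Integrating $U\ge0$ over $[x]$ and using \eqref{eq:green}, we get $L\le4\pi m$,
hence $r\le15m$. Let $\ell=2(b-x_+)$ and suppose that $\ell\le m$. Integrating
$U\ge\delta m$ over $[b-\ell,x_+]$ gives
\[
 \tfrac12\delta m\ell\le C\ell^{3/2}\sum_i(b-x_i)^{-1/2}
 \le C\ell^{3/2}\sqrt{2r}\sum_i\sigma_i^{-1}\le C'\ell^{3/2}\sqrt m .
\]
Thus $\ell\ge c\delta^2m$. The left endpoint is treated in the same way.

(iii) By symmetry take $0<t\le1$. Dilating $x$, $y$ and $I$ by $t$ leaves $\gr$
unchanged and decreases $\sigma$, so the first claim follows from (i). The gap of
$tx$ is $t$ times the gap of $x$ with all weights equal to $1/t$. Its endpoints
are therefore at distance at least $t\delta m$ from $[tx]$. That distance is also
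at least $2m-t\diam x\ge2m-8tm/\delta$.

(iv) By (ii), $\gr\ge c$ on $[x]^2$. Apply (i) to $(x,y)$, with $I$ the gap of
$x$. This gives the lower bound $\delta m+ck$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:iso}]
(a) Measure lengths in units of $2m$ and place $[x]$ in $[\eta/4,1-\eta/4]$. By
Lemma~\ref{lem:geom}(i) and compactness, it suffices to find, for each
$y\in(0,1)$, an interval $I\supset(0,1)$ with $\gr(y,u)>\sigma(y)$ for all
$u\in(0,1)$. If $y=\cc+r\tanh t$ and $u=\cc+r\tanh t'$, then
$\sinh\gr(y,u)=1/\sinh|t-t'|$ and $\sigma(y)=r/\cosh t$.

For $0.36\le y\le0.64$ take $\cc=y$ and $r=1$. The inequality then holds for
$|u-y|<1/\cosh1$, and $1/\cosh1>0.64$.

By symmetry it remains to treat $0.64<y<1$. Write $y=S^{-1}\arsinh S$ with $S>0$.
Choose $\sinh t=1/S$, $\cc=0$ and $r=\cosh t\,\arsinh S$. Then $y=r\tanh t$ and
$\sinh\sigma(y)=S$. The inequality holds for $0<t'<2t$, that is, for
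$0<u<y(2S^2+2)/(S^2+2)$. So we need
\[
 \arsinh S\ge\frac{S(S^2+2)}{2S^2+2}.
\]
For $S^2\ge3$ the right side is at most $5S/8<yS$. For $S^2\le3$ put
$T=\sqrt{1+S^2}\in[1,2]$. The difference of the two sides vanishes at $S=0$ and
has derivative $(T-1)(2+T(2-T)(1+T))/(2T^4)\ge0$.

(b) By (a) we may assume $m<L=\diam x\le2\pi m$. Let $I$ be $[x]$ enlarged by
$\varepsilon L$ on each side, and let $d=1/(2\pi-\eta)$. Fix $y\in[x]$. The
function $\gr(y,\cdot)$ is monotone on each side of $y$. Comparing sums with
integrals and using \eqref{eq:green},
\[
 \sum_i\gr(y,x_i)\ge d\int_{[x]}\gr(y,u)\,du-C\log m
 \ge\pi d\,\sigma(y)-C\varepsilon L-C\log m .
\]
Now $\pi d>\frac12$ and $\sigma(y)\ge\sqrt\varepsilon L$. For small $\varepsilon$
and large $m$ we obtain $U_I(y)\ge\delta m$.
\end{proof}

\section{Ward identities in the presence of a gap}\label{sec:ward}

In this section $x$ is $\delta$-regular, $0\in[x]$, $m$ is large and $N\ge e^m$.
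Fix a small $\eta>0$. An interval $J=[q_-,q_+]$ with $[x]\subset J\subset(a,b)$
is \emph{admissible} if $q_\pm$ are at distance at least $\eta m$ from $[x]$ and
from $\{a,b\}$. For any interval $J\supset[x]$, let $\PP^J$ be $\PP_x$
conditioned on $J$ being empty, and let $Z^J(x)$ be the corresponding part of
$Z(x)$.

Expectations refer to $\PP^J$ with $J$ admissible. We put $g=\E G$ and write
$W_p(z_1,\dots,z_p)$ for the joint cumulant of $G(z_1),\dots,G(z_p)$. Constants
may depend on $\beta,\delta,\eta$ and on the order of a moment, but not on
$m,N,x,J$. A quantity is \emph{negligible} if it is $O(e^{-cm})$.

\subsection{Concentration and the leading term}
Order the particles as $q_+<y_1<\dots<y_{N-m}<q_-+2\pi N$. This domain is convex.
On it the density is $e^{-\mathcal H}$ with $\mathcal H$ convex. Let $\hat y_j$
be the representative of $y_j$ in $(-\pi N,\pi N]$. Keeping only the interaction
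with the cluster,
\begin{equation}\label{eq:hess}
 \nabla^2\mathcal H\ge\operatorname{diag}\Bigl(\beta\sum_i|\kk'(y_j-x_i)|\Bigr)
 \ge\operatorname{diag}\Bigl(\frac{cm}{m^2+\hat y_j^2}\Bigr).
\end{equation}

\begin{lemma}\label{lem:conc}
Let $\Upsilon=1+|g(\ii m)|$ and $p\ge2$. If $|z|=O(m)$ and
$\dist(z,\R\setminus J)\ge cm$, then
\[
 |G(z)|\le C|G(\ii m)|,\qquad|g(z)|\le C\Upsilon,\qquad
 \|G(z)-g(z)\|_p\le C\Upsilon^{1/2}/m .
\]
\end{lemma}
\begin{proof}
Put $\Xi=\sum_jm/(m^2+\hat y_j^2)$. Termwise comparison gives
$\Xi\asymp-\operatorname{Im}G(\ii m)$ and $|G(z)-G(\ii m)|\le C\Xi$. The first
two bounds follow.

The Brascamp--Lieb inequality \cite{BL} states that
$\operatorname{Var}X\le\E\langle(\nabla^2\mathcal H)^{-1}\nabla X,\nabla X\rangle$
for a strictly log-concave law on a convex domain. By \eqref{eq:hess},
$\operatorname{Var}X\le C\,\E\Gamma(X)$, where
$\Gamma(X)=m^{-1}\sum_j(m^2+\hat y_j^2)|\partial_jX|^2$. Applying this to
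$|X-\E X|^{p/2}$, for $p=4,8,\dots$ in turn, gives
$\|X-\E X\|_p\le C_p\|\Gamma(X)^{1/2}\|_p$. It suffices to treat these $p$.

Since $\Gamma(G(z))\le C\Xi/m^2$, the finite number
$d_p=\|G(\ii m)-g(\ii m)\|_p$ satisfies $d_p\le Cm^{-1}(\Upsilon+d_p)^{1/2}$.
Hence $\|\Xi\|_p\le C\Upsilon$, and the last bound follows.
\end{proof}

\begin{lemma}\label{lem:lead}
We have $\Upsilon\le C$. Moreover $g-g_0\to0$ as $m\to\infty$, uniformly in
$N,x,J$ and in $z$ as in Lemma~\ref{lem:conc}.
\end{lemma}
\begin{proof}
Take $X=1$ in \eqref{eq:ward} and keep the boundary terms at $q_\pm$. Let
$hA_\pm\ge0$ be the one-point intensity at $q_\pm$. Then
$2\sum_ig(x_i)=A_+-A_-$ and
\begin{equation}\label{eq:wall}
\begin{split}
 g^2+W_2(z,z)+\gamma g'+2\sum_i\kk(z-x_i)(g(z)-g(x_i))&+\tfrac14-m^2\epsilon^2\\
 &=A_-\kk(z-q_-)-A_+\kk(z-q_+).
\end{split}
\end{equation}
Evaluating at $z=\ii m$ shows that $A_\pm=O(m\Upsilon^2)$.

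Consider any sequence with $m\to\infty$, and divide all lengths by $m$. Along a
subsequence, the empirical measure of $x$ converges to some $\mu$, and
$x_\pm,q_\pm,a,b$ converge. We keep the same letters for the limits. By
Lemma~\ref{lem:conc}, the functions $g/\Upsilon$ form a normal family on
$\Omega_{(q_-,q_+)}$, and the terms $W_2$ and $g'$ in \eqref{eq:wall} are
$o(\Upsilon^2)$. Any limit has nonpositive imaginary part in the upper half-plane
and is real and nonincreasing on $(q_-,q_+)$.

Suppose that $\Upsilon\to\infty$. Then $A_+-A_-=o(m\Upsilon^2)$, and the limit of
$g/\Upsilon$ is nonzero. By \eqref{eq:wall} it is a multiple of
$((q_+-z)(z-q_-))^{-1/2}$, which is not monotone. This contradiction proves that
$\Upsilon\le C$.

Now let $g\to\varphi$, and write $A_\pm$ for the limits of $A_\pm/m$. Put
$w(z)=\int(z-u)^{-1}\mu(du)$ and $\tilde\omega=\varphi+w$. Equation
\eqref{eq:wall} becomes
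\[
 \tilde\omega^2=Q:=w^2+2\int\frac{\varphi(u)\,\mu(du)}{z-u}-\frac14
 -\frac{A_+}{z-q_+}+\frac{A_-}{z-q_-}.
\]
The function $Q$ is analytic off $[x_-,x_+]\cup\{q_\pm\}$ and real on the real
axis, and $Q=-\frac14+O(z^{-2})$ at infinity. In the upper half-plane
$\operatorname{Im}\tilde\omega<0$. Its boundary values are thus real and strictly
decreasing on any interval where $Q>0$, so $Q$ cannot vanish at both ends of such
an interval.

Consequently there is $\tilde b\ge q_+$ with $Q>0$ on $(q_+,\tilde b)$ and
$Q\le0$ on $(\tilde b,\infty)$. If $\tilde b>q_+$, then $A_+=0$,
$\tilde\omega(\tilde b)=0$ and $Q(q_+)>0$, so $\tilde\omega$ continues
analytically through $q_+$. Define $\tilde a\le q_-$ in the same way. Let
$\tilde\sigma$ and $\tilde\cc$ belong to $(\tilde a,\tilde b)$.

The product $\tilde\sigma\tilde\omega$ has real boundary values outside
$[\tilde a,\tilde b]$ and is bounded near $\tilde a$ and $\tilde b$. By
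reflection it is analytic off $[x_-,x_+]$. At infinity it equals
$-(z-\tilde\cc)/2+O(1/z)$. Since $\varphi$ is analytic near $[x_-,x_+]$,
Liouville's theorem gives
\[
 \tilde\sigma\tilde\omega=\int\frac{\tilde\sigma(u)\,\mu(du)}{z-u}
 -\frac{z-\tilde\cc}2 .
\]
Let $\Phi_\mu=\int\sigma\,d\mu-(b-a)^2/16$. At $z=\tilde b$ the right side equals
$2\partial_b\Phi_\mu(\tilde a,\tilde b)$. This number is at most zero, because
$\tilde\omega$ decreases on $(x_+,\tilde b)$, and it is zero if $\tilde b>q_+$.
Likewise $\partial_a\Phi_\mu(\tilde a,\tilde b)\ge0$, with equality if
$\tilde a<q_-$.

So $(\tilde a,\tilde b)$ maximizes the strictly concave function $\Phi_\mu$ over
pairs with first entry at most $q_-$ and second entry at least $q_+$. The
critical point $(a,b)$ lies in this set. Hence $(\tilde a,\tilde b)=(a,b)$, and
\eqref{eq:omega} identifies $\varphi$ with the limit of $g_0$.
\end{proof}

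\subsection{The environment avoids admissible intervals}

\begin{proposition}\label{prop:empty}
If $J$ is admissible, then $\PP^{[x]}(J\text{ is occupied})$ is negligible.
\end{proposition}
\begin{proof}
Let $J'$ be $J$ enlarged by $\eta m/4$ on each side. We first show that
\begin{equation}\label{eq:soft}
 \PP^J(J'\text{ is occupied})\longrightarrow0
\end{equation}
uniformly as $m\to\infty$. The idea of moving a single particle comes from
\cite{BDG}. By symmetry we treat only the right side.

Let $V=[q_+,q_++\frac34\eta m]$, and let $V_1,V_2,V_3$ be its thirds, from left
to right. Let $K$ be the number of particles in $V^+=[q_+,q_++\frac78\eta m]$,
and let $G^{\rm out}$ be $G$ without their terms. The function $G$ is the
Stieltjes transform of the periodic configuration. By Lemmas~\ref{lem:conc}
and~\ref{lem:lead}, $G-g_0\to0$ in probability off the real axis, on the scale
$m$. Since $g_0$ is analytic and real on $(a,b)\supset V^+$, Stieltjes inversion
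gives $K/m\to0$ in probability. Near $V$ we have $|G^{\rm out}|\le C|G(\ii m)|$,
so Vitali's theorem gives $G^{\rm out}-g_0\to0$ uniformly on $V$, in probability.
Also $w+g_0=\sigma M\ge3c$ on $V$. Thus, for each fixed $\varepsilon>0$, the
event
\[
 \mathcal G=\{K\le\varepsilon m,\ w+G^{\rm out}\ge2c\text{ on }V\}
\]
has probability tending to one. It is unchanged when a particle moves within $V$.

Use unordered labels. Condition on $\mathcal G$, on $y_j\in V$ and on all the
other particles. The density of $y_j$ is then proportional to
$e^{\beta\Psi}|P|^\beta$. Here $\Psi'\ge c$, and $P$ is the monic polynomial
whose roots are the other $K-1$ particles in $V^+$. On $V$ we have
$|P|\le|V^+|^{K-1}$. By Jensen's inequality, the mean of $|P|^\beta$ over $V_3$
is at least $(|V_3|/6)^{\beta(K-1)}$. The conditional probability of
$y_j\in V_1$ is therefore at most $C^{\varepsilon m}e^{-\beta c\eta m/4}$.
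Summing over $j$,
\[
 \PP^J(V_1\text{ is occupied},\ \mathcal G)
 \le\varepsilon m\,C^{\varepsilon m}e^{-\beta c\eta m/4}.
\]
Taking $\varepsilon$ small proves \eqref{eq:soft}.

Now let $J_\tau$ interpolate linearly from $J_0=[x]$ to $J_1=J$. Let
$\mathcal A$ be the event that $J$ is occupied and $\mathcal B$ the event that
$J'$ is empty. Put $\varpi(\tau)=\PP^{J_\tau}(\mathcal A)$. By \eqref{eq:soft},
$\PP^{J_\tau}(\mathcal B)\ge(1-\varpi(\tau))/2$.

Take ordered configurations $y\in\mathcal A$ and $y'\in\mathcal B$. Either their
first or their last coordinates lie on opposite sides of a component of
$J'\setminus J$. On that component the one-particle potential has second
derivative at least $c/m$. All terms of $\mathcal H$ are convex, so
\[
 \mathcal H(\tfrac12(y+y'))\le\tfrac12(\mathcal H(y)+\mathcal H(y'))-c'm .
\]
The Pr\'ekopa--Leindler inequality \cite{BL} yields
$\PP^{J_\tau}(\mathcal A)\PP^{J_\tau}(\mathcal B)\le e^{-2c'm}$. Hence
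$\varpi(1-\varpi)\le2e^{-2c'm}$ on $[0,1]$. Since $\varpi$ is continuous and
$\varpi(1)=0$, we conclude that $\varpi(0)\le4e^{-2c'm}$.
\end{proof}

\subsection{Cumulants and the correction terms}
Let $D_\rho=\{z:\dist(z,[x])\le\rho m\}$, where $\eta/4\le\rho\le\eta/2$. We
write $\|\cdot\|$ for the supremum norm on $D_\rho$ or on its powers. Define
\[
 \cK f=2g_0f+2\sum_i\frac{f(z)-f(x_i)}{z-x_i},\qquad
 \cT\phi(z)=\frac1{2\pi\ii\,\sigma(z)}\oint\frac{\phi(\zeta)\,d\zeta}{2M(\zeta)(\zeta-z)},
\]
where the contour surrounds $[x]$ and $z$ within $\Omega_I$. For $f$ analytic
near $D_\rho$,
\[
 \frac{\cK f}{2M}=\sigma f-\frac1{M}\sum_i\frac{f(x_i)}{z-x_i}.
\]
The subtracted term is analytic off $[x]$ and tends to $2\sum_if(x_i)$ at
infinity. Hence
\begin{equation}\label{eq:invert}
 f=\cT\cK f+\frac2\sigma\sum_if(x_i),\qquad\|\cT\phi\|\le C\|\phi\| .
\end{equation}
To see the norm bound, take $z\in\partial D_\rho$, move the contour to
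$\partial D_{\rho/2}$, picking up the residue at $z$, and use the maximum
principle.

\begin{proposition}\label{prop:cumulants}
On $D_{\eta/4}$ we have $W_p=O(m^{2-2p})$ for each $p\ge1$, and
$g=g_0+g_1+g_2+O(m^{-3})$, where
\[
 g_1=-\gamma\cT g_0',\qquad
 g_2=-\cT\Bigl(g_1^2+\gamma g_1'+\frac{r^2}{2\beta\sigma^4}\Bigr).
\]
\end{proposition}
\begin{proof}
Let $v=1$ or $v=\kk(z-\cdot)$, and let $X$ be a product of values $G(z_l)$, with
$z,z_l\in D_{\eta/2}$. We claim that \eqref{eq:ward} holds under $\PP^J$ up to a
negligible error. It holds exactly for $\chi v$, where $\chi$ vanishes on $J$,
equals one off $J'$, and has $\chi'=O(1/m)$. The contribution of $(1-\chi)v$
vanishes unless $J'$ is occupied. This event is negligible by
Proposition~\ref{prop:empty}, applied with $\eta/2$.

The contribution is also bounded by a polynomial in $m$ and $|G(\ii m)|$. Indeed,
there are $O(m\Xi)$ particles within distance $O(m)$ of the origin, and the force
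on them from the remaining particles is $O(|G(\ii m)|)$. All moments of
$G(\ii m)$ are bounded, so the Cauchy--Schwarz inequality proves the claim.
Replacing $\kk(u)$ by $1/u$ for $u=O(m)$ also has negligible effect. We write
$\approx$ for equality up to negligible terms.

With $X=1$, $f=g-g_0$ and \eqref{eq:g0}, we get
\begin{equation}\label{eq:first}
 \cK f\approx-f^2-\gamma g'-W_2(z,z),\qquad\sum_if(x_i)\approx0 .
\end{equation}
Lemmas~\ref{lem:conc} and~\ref{lem:lead} give $\|f\|\to0$, $\|g'\|=O(1/m)$ and
$\|W_p\|=O(m^{-p})$ for $p\ge2$. By \eqref{eq:invert},
$\|f\|\le C(\|f\|^2+1/m)$, and so $\|f\|=O(1/m)$.

For $p\ge2$ and $L=(z_2,\dots,z_p)$, passing from moments to cumulants gives
\begin{align*}
 \cK W_p(\cdot,L)(z)\approx{}&-(2f+\gamma\partial_z)W_p(z,L)-W_{p+1}(z,z,L)
 -\!\!\sum_{\substack{L_1\sqcup L_2=L\\L_1,L_2\ne\emptyset}}\!\!
 W_{|L_1|+1}(z,L_1)W_{|L_2|+1}(z,L_2)\\
 &-\frac1h\sum_{l}\partial_{z_l}
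 \frac{W_{p-1}(z,L\setminus z_l)-W_{p-1}(L)}{z-z_l},\\
 \beta\sum_iW_p(x_i,L)\approx{}&-\sum_l\partial_{z_l}W_{p-1}(L).
\end{align*}
Apply \eqref{eq:invert} and Cauchy's estimates. With a slightly smaller $\rho$ on
the left,
\[
 \|W_p\|\le C\Bigl(\frac{\|W_p\|}m+\|W_{p+1}\|
 +\sum_{\substack{j+l=p+1\\ j,l\ge2}}\|W_j\|\|W_l\|
 +\frac{\|W_{p-1}\|}{m^2}+e^{-cm}\Bigr).
\]
By induction on $k\ge0$, $\|W_p\|=O(m^{-\min(p+k,\,2p-2)})$ for all $p\ge1$. Each
$p$ requires finitely many steps, so we can stay within $\rho>\eta/4$.

Next we identify $W_2$. For $\phi(z)=\partial_zH(z,z')$, partial fractions and
\eqref{eq:H} give
\[
 \sum_i\phi(x_i)=g_0(z'),\qquad\cK\phi(z)=2\,\frac{g_0(z)-g_0(z')}{z-z'} .
\]
Compare this with the two equations for $p=2$ and use \eqref{eq:invert}. We find
$W_2(z,z')=-\beta^{-1}\partial_z\partial_{z'}H(z,z')+O(m^{-3})$. On the diagonal
the main term is $-\sigma''/(2\beta\sigma)=r^2/(2\beta\sigma^4)$. Now
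\eqref{eq:first} gives $f=g_1+O(m^{-2})$. Substituting this back into
\eqref{eq:first} gives the stated expansion.
\end{proof}

\section{Integration of the correction terms}\label{sec:integrate}

Put $\lambda=M'/M=\int(z-u)^{-1}\nu(du)$. An integral $\int\phi\,d\nu$ equals
$\frac1{2\pi\ii}\oint\phi\lambda\,dz$, with the contour close to $[x]$. So $F$ is
smooth in $x$, also where points coincide.

\begin{proposition}\label{prop:gradient}
For each $i$, $\partial F/\partial x_i=\beta(g_0+g_1+g_2)(x_i)$.
\end{proposition}
\begin{proof}
By continuity we may assume that the points are distinct. A dot denotes the
derivative in $x_i$ at fixed $z$, with the gap following $x$. By \eqref{eq:stat},
$\dot F_0=\psi'(x_i)=g_0(x_i)$ and $\dot\psi(z)=-\partial_uH(z,u)|_{u=x_i}$. Put
\[
 \kappa(z)=\frac1{\sigma_i(z-x_i)M(z)},\qquad
 A(z)=\int\frac{\sigma(u)\,\nu(du)}{z-u},\qquad\ell=\frac{\omega'}\omega .
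\]
Differentiating $\omega=\psi'+w$ gives $\dot\omega=-(\omega\kappa)'$. By
\eqref{eq:edot},
\[
 \kappa(e)=\dot e,\qquad\kappa'(e)=-\dot e\Bigl(\frac1{e-x_i}+\lambda(e)\Bigr).
\]

\emph{The term $F_1$.} We have $\cT w'=0$, since $w'/M$ is analytic off $[x]$ and
vanishes at infinity. Hence $g_1=-\gamma\cT\omega'=-\gamma\theta/2$, where
\[
 \theta=\frac{\sigma'}\sigma+\int\partial_zH(z,u)\,\nu(du)=\ell-\frac A\sigma .
\]
Let $\zeta_k$ be the zeros of $M$, so that $\psi'(\zeta_k)=-w(\zeta_k)$. Using
$\psi(e)=-\sum_j\log|e-x_j|$, we get
\[
 \dot F_1=-\theta(x_i)-\Bigl\{\sum_kw(\zeta_k)\dot\zeta_k+g_0(x_i)
 +\frac12\sum_ew(e)\dot e\Bigr\}.
\]
The function $w\dot\omega/\omega$ is rational and $O(z^{-2})$ at infinity. Its
residues at $\zeta_k$ and at $e$ are $-w(\zeta_k)\dot\zeta_k$ and
$-w(e)\dot e/2$. Because $\omega$ has residue one at every $x_j$, there is no
pole at $x_j$ for $j\ne i$, and the residue at $x_i$ is $-g_0(x_i)$. The
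expression in braces therefore vanishes, and $(h-1)\dot F_1=\beta g_1(x_i)$.

\emph{The term $F_2$.} Put $\Theta=-\sum_e\kappa'(e)$ and
$\varrho=\dot r/r=\sum_e\dot e/(e-e')$. From $\dot\omega=-(\omega\kappa)'$ and
$\dot\sigma/\sigma=\sum_e\dot e/(2(e-z))$,
\[
 \frac{\dot M}M=\frac{\kappa(z)}{z-x_i}
 -\frac12\sum_e\frac{\kappa(z)-\kappa(e)}{z-e}.
\]
Evaluate this at $z=e$, add $\lambda(e)\dot e$, and sum over $e$. The result is
\begin{equation}\label{eq:Pidot}
 \dot\Pi/\Pi=\tfrac32\Theta-\varrho .
\end{equation}

Note that $\cT\phi(x_i)=\frac1{4\pi\ii}\oint\phi\kappa\,dz$. Suppose that $\phi$
is rational and $O(z^{-2})$ at infinity, and that its only poles off $[x]$ are at
the endpoints, with principal parts $\phi_{2,e}(z-e)^{-2}+\phi_{1,e}(z-e)^{-1}$.
Pushing the contour to infinity gives
\begin{equation}\label{eq:res}
 \cT\phi(x_i)=-\frac12\sum_e\bigl(\phi_{2,e}\kappa'(e)+\phi_{1,e}\dot e\bigr).
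\end{equation}
For $\phi=r^2/(2\sigma^4)$ the coefficients are $\phi_{2,e}=\frac18$ and
$\phi_{1,e}=-1/(4(e-e'))$. By \eqref{eq:Pidot},
\[
 \cT\Bigl(\frac{r^2}{2\sigma^4}\Bigr)(x_i)=\frac\Theta{16}+\frac\varrho8
 =\frac1{24}\frac{\partial}{\partial x_i}\log(r^4\Pi).
\]
This accounts for the first term of $F_2$.

For the second, $g_1^2+\gamma g_1'=\frac14\gamma^2(\theta^2-2\theta')$ and
\[
 \theta^2-2\theta'=(\ell^2-2\ell')+\frac{A^2}{\sigma^2}
 +2\omega\Bigl(\frac A{\sigma\omega}\Bigr)'.
\]
Formula \eqref{eq:res} applies to the first two summands. Their coefficients
$(\phi_{2,e},\phi_{1,e})$ are $(\frac54,\frac1{2(e-e')}+\lambda(e))$ and
$(0,-\frac{A(e)^2}{e-e'})$. For the third, integrate by parts and use
$\dot\omega=-(\omega\kappa)'$. Its contribution is
\[
 \frac1{2\pi\ii}\oint\frac A\sigma\Bigl(\frac{\dot M}M+\frac{\dot\sigma}\sigma\Bigr)dz
 =\mathcal I+\frac12\sum_e\lambda(e)\dot e,\qquad
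 \mathcal I:=\frac1{2\pi\ii}\oint\frac{A\dot M}{\sigma M}\,dz .
\]
On adding the three contributions, the terms $\lambda(e)\dot e$ cancel:
\begin{equation}\label{eq:Ttheta}
 \cT(\theta^2-2\theta')(x_i)=\frac58\Theta-\frac14\varrho
 +\frac12\sum_e\frac{\dot e\,A(e)^2}{e-e'}+\mathcal I .
\end{equation}

The last two terms form the derivative of $\frac12\iint H\,d\nu\,d\nu$. Indeed,
by \eqref{eq:H} the motion of the endpoints contributes the sum over $e$. The
motion of the atoms $u$ of $\nu$ contributes
\[
 \int\dot u\,\Bigl(\lambda-\frac A\sigma\Bigr)(u)\,\nu(du)
 =-\frac1{2\pi\ii}\oint\Bigl(\lambda-\frac A\sigma\Bigr)\frac{\dot M}M\,dz
 =\mathcal I .
\]
Here we used $\dot M/M=-\int\dot u\,(z-u)^{-1}\nu(du)$, which holds because
$M\sim1/(2z)$ for every $x$. We also used that $\lambda\dot M/M$ is analytic off
$[x]$ and $O(z^{-2})$ at infinity.

By \eqref{eq:Pidot}, the first two terms of \eqref{eq:Ttheta} equal
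$\frac5{12}\dot\Pi/\Pi+\frac16\varrho$. So \eqref{eq:Ttheta} is the derivative of
$\frac1{12}\{6\iint H\,d\nu\,d\nu+5\log\Pi+2\log r\}$, and
$\dot F_2=\beta g_2(x_i)$.
\end{proof}

\section{Proofs of the fusion theorems}\label{sec:proofs}

We translate so that $\bar x=0$. Let $x$ be $\delta$-regular. By
Lemma~\ref{lem:geom}(iii), the clusters $tx$ with $|t|\le1$ are uniformly
regular. By \eqref{eq:edot}, their hulls and gaps move at speed $O(m)$. Hence,
for a suitable $\eta$, every $t_0$ has a neighbourhood of fixed length on which a
single $J$ is admissible for all $tx$. On such a neighbourhood,
\[
 \frac d{dt}\log Z^J(tx)=\beta\sum_ix_i\,g(tx_i)=\frac d{dt}F(tx)+O(1/m),
\]
by Propositions~\ref{prop:cumulants} and~\ref{prop:gradient}. By
Proposition~\ref{prop:empty}, $\log Z^J(tx)-\log Z^{[tx]}(tx)$ is negligible.
Adding up boundedly many increments gives, for large $m$ and $N\ge e^m$,
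\begin{equation}\label{eq:consecutive}
 \log\frac{Z^{[x]}(x)}{Z(0)}=F(x)-F(0)+O(1/m).
\end{equation}

It remains to account for particles inside the hull. Let
\[
 j_N(x)=C_{m,N}\prod_{i<l}|x_i-x_l|_N^\beta\,\frac{Z^{[x]}(x)}{Z(0)}
\]
be the density for the circular ensemble to have particles at $x$ and no others
in $[x]$. Then
\begin{equation}\label{eq:intruders}
 \frac{\PP_x([x]\text{ contains exactly $k$ particles})}{\PP_x([x]\text{ is empty})}
 =\frac1{k!}\int_{[x]^k}\frac{j_N(x,y)}{j_N(x)}\,dy .
\end{equation}
In such ratios the common Vandermonde factor is cancelled first, so repeated
coordinates cause no difficulty.

\begin{lemma}[Cost of an additional particle]\label{lem:add}
If $x$ is $\delta$-regular, $y\in[x]$, $m$ is large and $N\ge N_0(m)$, then
\[
 j_N(x,y)/j_N(x)=\exp\{-\beta U(y)+O(\log m)\}.
\]
\end{lemma}
\begin{proof}
Give $y$ a weight $\tau\in[0,1]$. The gap grows with $\tau$, so these weighted
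clusters are uniformly regular. By \eqref{eq:stat}, $\partial_\tau F_0=\psi(y)$
and $\partial_\tau\psi(z)=-H(z,y)$. Therefore
\[
 F_0(x,y)-F_0(x)=\psi(y)+O(\log m).
\]
On a contour in $\Omega_I$ at distance of order $m$ from $[x]$ and from
$\R\setminus I$, we have $\lambda=O(1/m)$, $\partial_\tau\lambda=O(m^{-2})$,
$H=O(\log m)$ and $\psi(z)-\psi(y)=O(m)$. Also $\partial_\tau e=O(1)$. Constants
cancel from $F_1$ because $\nu$ has total mass $-1$. The contour formulas thus
give $\partial_\tau F_1=O(\log m)$ and $F_2=O(\log m)$.

At the origin of $\R^m$, $F_0=-\frac12m^2\log(4m)+\frac34m^2$ and
$F_1=m(\log2-1)$. By \eqref{eq:Cm} and Stirling's formula, the increments of
$F(0)$ and of $\log C_\beta^{(m)}$ from $m$ to $m+1$ both equal
$-\beta m\log(4m)+\beta m+O(\log m)$. Now apply \eqref{eq:consecutive} to $x$ and
to $(x,y)$, together with Proposition~\ref{prop:inputs}. The logarithm of the
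ratio is $\beta\psi(y)+\beta\sum_i\log|y-x_i|+O(\log m)$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:macro}]
(a) For bounded $m$, both $\log R_m$ and $F$ are bounded on $\delta$-isolated
clusters, by Lemma~\ref{lem:geom}(ii) and continuity. Let $m$ be large. By
Lemma~\ref{lem:geom}(iv), every cluster $(x,y_1,\dots,y_l)$ with
$y_1,\dots,y_l\in[x]$ is $\delta'$-isolated. Add the points one at a time and
apply Lemma~\ref{lem:add}. For each fixed $k$ and all large $N$, the integrand in
\eqref{eq:intruders} is at most $e^{-ckm}$. The number of particles in $[x]$ is
tight as $N\to\infty$, so
\begin{equation}\label{eq:nointruders}
 \limsup_{N\to\infty}\PP_x([x]\text{ is occupied})
 \le\sum_{k\ge1}\frac{(4\pi m\,e^{-cm})^k}{k!}=O(e^{-c'm}).
\end{equation}
Since $Z^{[x]}(x)=Z(x)\PP_x([x]\text{ is empty})$, the claim follows from
\eqref{eq:consecutive} and Proposition~\ref{prop:inputs}.

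(b) Keep only $k=1$ in \eqref{eq:intruders}. Lemma~\ref{lem:add} gives
$Z(x)/Z^{[x]}(x)\ge e^{\beta\delta m-C\log m}$. Now use \eqref{eq:consecutive}
and let $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Take the polynomials of Lemma~\ref{lem:taylor}. They are the Taylor coefficients
of $\log R_m$, so they are translation invariant and do not depend on $s$. For
bounded $m$, that lemma proves \eqref{eq:uniform} near the origin. Elsewhere the
bound follows from compactness, since $\diam x\le4\pi m$ and $R_m$ is continuous
and positive.

Let $m$ be large and put $B_j=m^{1-j}p_j(x)$. As $|x_i|\le Cm$, it is enough to
treat the integer exponent $k=\lceil s\rceil$. Put $f(t)=\log R_m(tx)$. Fix a
neighbourhood of $t_0$ on which one $J$ is admissible. The $j$th derivative of
$\log Z^J(tx)$ is the sum, over set partitions $\pi$ of $\{1,\dots,j\}$, of the
joint cumulants of the variables
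\[
 \beta\sum_ix_i^{|S|}G^{(|S|-1)}(tx_i),\qquad S\in\pi .
\]
By Proposition~\ref{prop:cumulants}, Cauchy's estimates and H\"older's
inequality, each such cumulant is at most
\[
 Cm^{2-2|\pi|}\prod_{S\in\pi}B_{|S|}
 =Cm^2\prod_{S\in\pi}\Bigl(\frac1m\sum_i\Bigl|\frac{x_i}m\Bigr|^{|S|}\Bigr)\le CB_j .
\]
Let $N\to\infty$, using Proposition~\ref{prop:empty}, \eqref{eq:nointruders} and
the Arzel\`a--Ascoli theorem. On this neighbourhood, $f$ is then within
$O(e^{-cm})$ of a function whose $j$th derivative is $O(B_j)$ for $1\le j\le k+1$.

To join the neighbourhoods, convolve $f$ with a smooth probability density
supported on $[0,e^{-cm/(k+2)}]$, obtained by rescaling a fixed one. The result
$\tilde f$ satisfies, on $[0,1]$ and with a smaller $c$,
\[
 |f-\tilde f|\le Ce^{-cm},\qquad|\tilde f^{(j)}|\le C(B_j+e^{-cm})
 \quad(1\le j\le k+1).
\]
Apply Lemma~\ref{lem:taylor} with exponent $k+1$ on $[0,\tau]$, where
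$\tau^{k+1}=e^{-cm}$. There the polynomial $\sum_{j\le k}\Lambda_j(x)t^j$ and the
Taylor polynomial of $\tilde f$ of degree $k$ differ by $O(m^C\tau^{k+1})$. Their
coefficients therefore differ by $O(m^C\tau)$. Taylor's theorem for $\tilde f$
now yields
\begin{equation}\label{eq:almost}
 |\Lambda_j(x)|\le C(B_j+e^{-c'm})\quad(j\le k),\qquad
 \Bigl|f(1)-\sum_{j<k}\Lambda_j(x)\Bigr|\le C(B_k+e^{-c'm}).
\end{equation}

Clusters with $\|x\|_\infty=1$ are isolated by Proposition~\ref{prop:iso}(a). For
them the exponential term in the first bound is absorbed by $B_j$. By
homogeneity, $|\Lambda_j|\le CB_j$ for all $x$.

If $\|x\|_\infty\ge m^{-2k}$, the exponential term in the second bound of
\eqref{eq:almost} is also absorbed, which proves \eqref{eq:uniform}. If
$\|x\|_\infty<m^{-2k}$, Lemma~\ref{lem:taylor} bounds the remainder by
\[
 |\Lambda_k(x)|+C(m\|x\|_\infty)^{k+1}\le CB_k+Cm^{1-k}\|x\|_\infty^k\le C'B_k .
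 \qedhere
\]
\end{proof}

\section{Classical checks and the isolation boundary}\label{sec:checks}

Let $m$ be even, and place $m/2$ points at each of $\pm\ell$. Put
$v=\sqrt{1+\ell^2/(4m^2)}$. Then $\sigma_i=2m$, $r=2mv$, and $\nu$ has mass $+1$
at $0$ and $-1$ at $\pm\ell$. The formula becomes
\begin{equation}\label{eq:example}
\begin{split}
 F(x)-F(0)={}&-\frac{\beta\ell^2}{16}+(h-1)\,m\Bigl(v-1-\log\frac{1+v}2\Bigr)\\
 &-\frac14\log v-\frac{\beta\gamma^2}8\Bigl(3\log v-4\log\frac{1+v}2\Bigr).
\end{split}
\end{equation}
Its quadratic term is
\[
 -\frac{\beta\ell^2}{16}\Bigl\{1-\frac\gamma{2m}
 +\Bigl(\frac{\gamma^2}4+\frac1{2\beta}\Bigr)\frac1{m^2}\Bigr\}.
\]
The three terms in braces agree with the first three terms of the large-$m$
expansion of $\Lambda_2$ in \eqref{eq:L24}. For $\beta=m=2$ and $\ell=1$,
\eqref{eq:example} gives approximately $-0.13258$, while the sine kernel gives
$\log(3\cos^21)\approx-0.13264$. These comparisons are not used in the proofs.

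The example also shows that some restriction on the cluster is needed.
Theorem~\ref{thm:macro}(a) applies for $\ell\le(1-\eta)m$. On the other hand,
$U(0)=m(\arsinh(2m/\ell)-v)$, which is less than $-0.06\,m$ for $\ell\ge1.4\,m$.
If $\ell/m$ is fixed in that range, the cluster is regular and $U'=-\omega$ is
bounded near $0$. Part (b) then shows that the exponential of
\eqref{eq:example} underestimates $R_m$ by a factor of at least $e^{cm}$.

\section{Further questions}

We prove nothing in the transition regime $\min_{[x]}U=o(m)$.
Formula \eqref{eq:intruders} suggests that finitely many particles enter the hull
when this minimum is of order $\log m$. Beyond the transition one expects several
gaps, and theta functions in place of the elementary functions above.

Our constants depend on $\beta$ and $\delta$. Uniformity as $\beta\to0$, or as a
point of the cluster approaches the edge of its gap, would require different
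estimates. Theorem~\ref{thm:uniform} also stops short of the exponent
$s=m\beta+1$, where the inverse moments of Lemma~\ref{lem:moments} diverge.

\end{document}
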